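# How Sequential Is Sequential Distributed MPC? Nearly Matching Round Bounds under Non-Convex Coupled State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed model predictive control (DMPC) for dynamically decoupled nonlinear subsystems with pairwise, possibly non-convex, coupled state constraints. Sequential schemes need up to $\Delta+1$ consecutive optimizations per time-step, where $\Delta$ is the largest number of neighbors. We determine how much of this waiting is avoidable. Let the horizon be $N$, let references take at most $M\ge2$ values per prediction step, and let local problems be solved globally. If space vacated by a subsystem is released only at the next time-step, a parallel scheme with randomly perturbed stage costs produces the outcome of a sequential pass in some order. Each subsystem is optimal at its turn up to $\varepsilon$ times the cost of its previous plan, and needs $O(\varepsilon^{-1}N\log M)$ optimization rounds in expectation, regardless of $\Delta$. For schemes with messages of polynomial length, this is worst-case optimal up to logarithmic factors, already for collision avoidance. If vacated space is released immediately, $\Omega(\Delta)$ rounds can be necessary even with a logarithmic horizon.

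## I. INTRODUCTION

Coupled state constraints confront DMPC with a choice. In sequential schemes [3], [4], and in prioritized planning [5], each subsystem optimizes against the latest plans of its neighbors. This works for non-convex constraints, but neighbors have to wait for one another. In schemes with consistency constraints [6], all subsystems optimize at once inside tubes around reference trajectories.

Wiltz, Chen and Dimarogonas [1], [2] made these references adaptable. A new reference is adopted if it is safe against both the old and the proposed references of the neighbors. Their scheme has no performance bound relative to sequential DMPC. In the experiment of [1], the sequential scheme lowers the cost of individual robots by up to 47% and takes four to six times as long. This raises the question whether sequential performance must be paid for with a computation time that grows with the number of neighbors.

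Existing work leaves this question open. Decentralized prioritized planning [7], [8] replans in parallel, but its termination argument proceeds one priority at a time. The method of [9] caps the number of consecutive computations while retaining safety. Recent contract-based schemes [10] establish recursive feasibility and constraint satisfaction. We know of no bound for reproducing a sequential pass that is independent of the number of neighbors and nearly linear in the horizon, and of no corresponding lower bound.

In this paper, we show that the answer depends on when the space occupied by an old plan is released.

1. **Release at the next time-step**, as in the update rule of [1]. With globally solved local problems, $O(\varepsilon^{-1}N\log M)$ expected rounds per subsystem reproduce a sequential pass to accuracy $\varepsilon$, in an order chosen by the algorithm (Theorem 3). A round consists of one local optimal control problem per subsystem and an optimization-free arbitration.
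2. **The dependence on $N/\varepsilon$ is necessary** in the worst case, up to logarithms, for all schemes with messages of polynomial length (Theorem 5).
3. **Immediate release**, as in [3]. There are instances with a logarithmic horizon on which every exact sequential pass attains the centralized optimum, while $T$ parallel rounds improve at most $T+1$ subsystems (Theorem 6).

The upper bound rests on the fact that a rejected proposal does not influence anybody else. A subsystem therefore faces a shrinking feasible set that is independent of its own random choices, and a perturbed minimizer is rarely cut off by such a sequence.

Several tools are borrowed. Lemma 2 adapts the memorylessness argument for perturbed leaders of Kalai and Vempala [11]. The arbitration is the randomized greedy independent set algorithm [12], [13]. Applying such algorithms directly to all references would involve $M^N$ vertices per subsystem. The lower bounds use the simultaneous-message model of [14], [15], where rounds are studied for allocation problems. They draw on pointer chasing [16] and on rectangle bounds for set disjointness [17].

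Section II states the problem, and Section III contains the algorithm and the bounds. Section IV gives examples, and Section V concludes.

*Notation.* The Minkowski sum is $\oplus$, and $\|x\|_Q^2=x^TQx$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats. The prediction index $\kappa$ is counted from the current time-step $k$.

## II. PROBLEM FORMULATION

### A. System Dynamics and Constraints

Subsystems $i\in\mathcal V=\{1,\dots,n\}$ evolve according to

$$x_i[k+1]=f_i(x_i[k],u_i[k])$$

and are subject to

$$x_i\in\mathcal X_i,\qquad u_i\in\mathcal U_i,\qquad c_{ij}(x_i,x_j)\le0\quad(j\in\mathcal N_i).\tag{1}$$

No convexity is assumed. Subsystem $i$ has a target steady state $(\xi_i,u_{\xi_i})$ and the stage cost $l_i=\|x_i-\xi_i\|_{Q_i}^2+\|u_i-u_{\xi_i}\|_{R_i}^2$, with $Q_i,R_i$ positive definite.

A *plan* $y_i$ at time $k$ is a trajectory of $f_i$ that starts in $x_i[k]$, uses $N$ inputs from $\mathcal U_i$ and ends in a terminal set $\mathcal X_i^f$. Its cost is

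$$J_i(y_i)=\sum_{\kappa=0}^{N-1}l_i(x_i[\kappa|k],u_i[\kappa|k])+J_i^f(x_i[N|k]).$$

Fix a set $\mathcal C_i$ and a set $\mathcal Z_i$ of at most $M$ points $z$ with $z\oplus\mathcal C_i\subseteq\mathcal X_i$. A *reference* is a sequence $a\in\mathcal Z_i^N$. A plan is *consistent* with $a$ if

$$x_i[\kappa|k]\in a_\kappa\oplus\mathcal C_i,\qquad\kappa=1,\dots,N.$$

As in [1], references need not obey the dynamics, which is what allows us to place them on a grid. Let $W_i(a)$ be the least cost of a plan consistent with $a$, or $\infty$ if there is none.

Points $z\in\mathcal Z_i$ and $z'\in\mathcal Z_j$ of neighbors are *compatible* if $c_{ij}\le0$ on $(z\oplus\mathcal C_i)\times(z'\oplus\mathcal C_j)$. References are compatible if their points are compatible for every $\kappa$.

**Assumption 1.** The functions $f_i$ and $J_i^f\ge0$ are continuous, $\mathcal U_i$ is compact, and $\mathcal C_i,\mathcal X_i^f$ are closed. Moreover:

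- There is $k_i^{\rm aux}:\mathcal X_i^f\to\mathcal U_i$ such that, for $x\in\mathcal X_i^f$, the successor $x^+=f_i(x,k_i^{\rm aux}(x))$ lies in $\mathcal X_i^f$ and $J_i^f(x^+)+l_i(x,k_i^{\rm aux}(x))\le J_i^f(x)$.
- There are $\mathcal Z_i^f\subseteq\mathcal Z_i$ with $\mathcal X_i^f\subseteq\mathcal Z_i^f\oplus\mathcal C_i$ such that all points of $\mathcal Z_i^f$ and $\mathcal Z_j^f$ are compatible for $j\in\mathcal N_i$.

**Assumption 2.** The state at time $k_0$ satisfies the state constraints. Each subsystem has a *candidate* plan consistent with a candidate reference $a_i^c$, and the candidate references of neighbors are compatible.

At later times, the candidate is the shifted previous plan. We denote its cost by $B_i$.

### B. Network Topology

The neighbor relation is symmetric, $c_{ij}(x_i,x_j)=c_{ji}(x_j,x_i)$, and neighbors can communicate. We write $\Delta=\max_i|\mathcal N_i|$.

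### C. Control Objective

Besides satisfying (1) and reaching the targets, we want the plans at each time-step to be ones that sequential DMPC could have produced.

**Definition 1.** Plans $y_i$, consistent with references $a_i$, form an *$\varepsilon$-sweep* if the subsystems can be ordered such that, for every $i$,

$$a_i\in\mathcal A_i,\qquad J_i(y_i)\le B_i,\qquad J_i(y_i)\le\min_{a\in\mathcal A_i}W_i(a)+\varepsilon B_i.\tag{2}$$

Here $\mathcal A_i$ consists of the references that are compatible with $a_j$ for every earlier neighbor $j$, and with $a_j^c$

- for every later neighbor $j$, in a *sweep with hand-over*;
- for every neighbor $j$, in a *reserving sweep*.

A $0$-sweep is called *exact*.

Exact sweeps of both kinds exist for every order, because $a_i^c\in\mathcal A_i$ at each turn. A sweep with hand-over is the nominal scheme of [3], written with tubes. A reserving sweep differs only in that vacated space becomes usable one time-step later.

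*Remark 1.* The grid costs only a margin. Suppose the state constraints involve $d$ coordinates confined to a cube of side $\ell_0$, and are given by functions that are $\lambda$-Lipschitz in each argument in the maximum norm. Divide the cube into $M=\lceil2\lambda\ell_0/\beta\rceil^d$ equal cubes and use the admissible ones as tubes. Moving both arguments within their tubes changes a constraint function by at most $\beta$. The minimum in (2) therefore covers every plan in the cube that satisfies the constraints with margin $\beta$ against the relevant plans of the neighbors. Our bound depends on $\beta$ only through $\log M$.

## III. MAIN RESULTS

### A. Local Optimization Problems

Fix $\varepsilon\in(0,1]$ and put

$$H=N(1+\ln M),\qquad\sigma_i=\frac{\varepsilon B_i}{2H}.$$

During a time-step, subsystems *finish* by fixing their new reference. The *free set* $\mathcal F_i$ consists of the references that are compatible with the candidate references of all neighbors and with the new references of all finished neighbors. It is a product $\mathcal F_{i,1}\times\dots\times\mathcal F_{i,N}$ of subsets of $\mathcal Z_i$.

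Subsystem $i$ draws independent exponential random variables $\omega(\kappa,z)$ of mean one, for $1\le\kappa\le N$ and $z\in\mathcal Z_i$. It repeats the whole draw until

$$\sum_{\kappa=1}^N\max_z\omega(\kappa,z)\le2H.\tag{3}$$

The left-hand side has mean at most $N\sum_{s=1}^M1/s\le H$. By Markov's inequality, each draw succeeds with probability at least $1/2$. With $\omega(a)=\sum_\kappa\omega(\kappa,a_\kappa)$, the local problem is

$$\min\ \{J_i(y)-\sigma_i\,\omega(a)\ :\ a\in\mathcal F_i,\ y\text{ consistent with }a\}.\tag{4}$$

Eliminating $a$ turns (4) into an optimal control problem for subsystem $i$ alone, with a piecewise constant term added to each stage cost. The minimizing reference is almost surely unique.

### B. Distributed MPC Algorithm

At time-step $k$, with a budget of $T$ rounds:

1. Neighbors exchange their candidate references. Subsystems with $B_i=0$ finish with their candidates.
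2. For $r=1,\dots,T$:
   - **2.1.** Every unfinished subsystem draws a fresh $\omega$ and solves (4), in parallel with the others. If the resulting plan costs more than $B_i$, it substitutes its candidate plan and reference. It *proposes* the reference to its neighbors.
   - **2.2.** The proposals are scanned in a fresh uniformly random order. A proposal is accepted if it is compatible with all proposals of neighbors accepted before it. Accepted subsystems finish.
3. Unfinished subsystems keep their candidates. Every subsystem applies its first input.
4. Each plan is shifted and extended by $k_i^{\rm aux}$. Its reference is shifted and extended by a point of $\mathcal Z_i^f$ whose tube contains the new terminal state. These are the next candidates.

Step 2.2 involves no optimization and needs no coordinator. It computes the randomized greedy maximal independent set of the conflict graph of the proposals. With high probability, this takes $O(\log n)$ exchanges between neighbors [13, Theorem 1.1].

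### C. Guarantees and Properties of the Algorithm

Safety and convergence do not depend on the random draws or on the budget.

**Proposition 1.** Under Assumptions 1 and 2, for every $T\ge0$, the algorithm is recursively feasible and the closed loop satisfies (1). Moreover, $\sum_{k\ge k_0}l_i(x_i[k],u_i[k])\le B_i[k_0]$, and hence $x_i[k]\to\xi_i$.

*Proof.* Suppose that the candidate references are compatible. Every proposal is compatible with the neighbors' candidates, so $a_i^c\in\mathcal F_i$ throughout and (4) is feasible. A proposal of $i$ lies in $\mathcal F_i$, so references accepted in different rounds are compatible. Those accepted in the same round are compatible by step 2.2.

Thus the references in step 3 are compatible, which gives (1). By Assumption 1, the next candidates are again compatible, and

$$B_i[k+1]\le J_i(y_i)-l_i(x_i[k],u_i[k])\le B_i[k]-l_i(x_i[k],u_i[k]).$$

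Summing over $k$ completes the proof. ∎

Next, we bound the probability that shrinking the free set removes the perturbed minimizer. We drop the index $i$, assume $\sigma>0$ and discard references with $W=\infty$. For $\omega$ drawn *without* condition (3), let

$$g(\mathcal F)=\mathbb E\max_{a\in\mathcal F}\big(\omega(a)-W(a)/\sigma\big),$$

and let $a^{\mathcal F}(\omega)$ be the maximizer.

**Lemma 2.** Let $\mathcal F'\subseteq\mathcal F$ be product sets, and let $\mathcal F'$ contain a reference with $W<\infty$. Then

$$\Pr(a^{\mathcal F}\notin\mathcal F')\le g(\mathcal F)-g(\mathcal F').$$

*Proof.* Let $\nu(a)$ be the number of indices $\kappa$ with $a_\kappa\notin\mathcal F'_\kappa$. For $s\ge0$, define

$$\varphi(s)=\max_{a\in\mathcal F}\big(\omega(a)-W(a)/\sigma-s\,\nu(a)\big),$$

with maximizer $a^s$. The function $\varphi$ is piecewise linear with slope $-\nu(a^s)$. For large $s$, it equals the maximum over $\mathcal F'$. Therefore

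$$g(\mathcal F)-g(\mathcal F')=\sum_{a\in\mathcal F}\nu(a)\int_0^\infty\Pr(a^s=a)\,ds.\tag{5}$$

Fix $a$ and $s$, and let $E=\{(\kappa,a_\kappa):a_\kappa\notin\mathcal F'_\kappa\}$. The event that $\omega\ge s$ on $E$ has probability $e^{-s\nu(a)}$. Conditionally on this event, $\omega'=\omega-s\mathbf 1_E$ has the original law of $\omega$.

Every $b\in\mathcal F$ passes through at most $\nu(b)$ points of $E$. Hence $\omega(b)-s\nu(b)\le\omega'(b)$, with equality for $b=a$. So if $a$ is the maximizer for $\omega'$ without penalty, it is also the maximizer for $\omega$ with penalty $s$. This gives

$$\Pr(a^s=a)\ge e^{-s\nu(a)}\Pr(a^0=a).$$

Inserted into (5), every $a$ with $\nu(a)\ge1$ contributes at least $\Pr(a^0=a)$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and let (4) be solved globally. At every time-step, conditionally on the past, the following statements hold.

(i) Order the subsystems as they finish, with the unfinished ones last. Then every finished subsystem satisfies (2) for a reserving sweep.

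(ii) For every $i$ and every $T\ge1$,

$$\Pr(i\text{ is unfinished after }T\text{ rounds})\le\left(\frac{6N(1+\ln M)}{\varepsilon T}\right)^{T}.$$

(iii) Subsystem $i$ always finishes within $|\mathcal N_i|+1$ rounds.

In particular, a subsystem needs $O(H/\varepsilon)$ rounds in expectation. If $T\ge\max\{12H/\varepsilon,\ \log_2(n/\delta)\}$, the plans form a reserving $\varepsilon$-sweep with probability at least $1-\delta$.

*Proof.* The case $B_i=0$ is trivial, so let $B_i>0$.

*Accuracy.* If $a$ solves (4) and $b\in\mathcal F_i$, then (3) gives

$$W_i(a)\le W_i(b)+\sigma_i\omega(a)\le W_i(b)+\varepsilon B_i.$$

Substituting the candidate only lowers the cost. For an accepted subsystem, $\mathcal A_i$ contains its proposal and is a subset of its free set in that round. This proves (i).

Whenever $i$ is rejected, one of its neighbors finishes. This proves (iii).

*A run without subsystem $i$.* Generate all perturbations and all scanning orders in advance, independently. Consider the *shadow run* that uses the same random data, but in which $i$ never proposes. Its candidate reference is still respected by its neighbors. Let $\mathcal F^r$ be the free set of $i$ at the start of round $r$ of the shadow run. Then

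$$\mathcal F^1\supseteq\mathcal F^2\supseteq\dots\supseteq\mathcal F^{T+1}\ni a_i^c.$$

These sets are independent of the perturbations $\omega^1,\dots,\omega^T$ of subsystem $i$.

As long as $i$ is rejected, the other subsystems behave identically in both runs. Indeed, if the runs agree before a round, the others make the same proposals in it. The decisions in step 2.2 depend only on accepted proposals, so deleting a rejected proposal changes none of them.

Suppose that $i$ is rejected in rounds $1,\dots,T$. Its proposal in round $r$ conflicts with a proposal accepted in that round, and so lies outside $\mathcal F^{r+1}$. It is therefore not the candidate reference, and

$$a^{\mathcal F^r}(\omega^r)\notin\mathcal F^{r+1},\qquad r=1,\dots,T.\tag{6}$$

*Probability of rejection.* Condition on the shadow run. The $T$ events in (6) are then independent. Call their probabilities $p_r$. Conditioning on (3) at most doubles a probability, so Lemma 2 yields

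$$\sum_{r=1}^Tp_r\le2\big(g(\mathcal F^1)-g(\mathcal F^{T+1})\big).$$

Since $W_i\ge0$, we have $g(\mathcal F^1)\le H$. Since $a_i^c\in\mathcal F^{T+1}$, we have $g(\mathcal F^{T+1})\ge-B_i/\sigma_i=-2H/\varepsilon$. Thus $\sum_rp_r\le6H/\varepsilon$.

The inequality of arithmetic and geometric means gives $\prod_rp_r\le(6H/(\varepsilon T))^T$, which proves (ii). For $T\ge12H/\varepsilon$ this is at most $2^{-T}$. The last two claims follow by summing over $T$ and over $i$, respectively. ∎

The argument also parallelizes the initialization, which is carried out sequentially in the experiment of [1]. The following hypothesis says that prioritized planning cannot get stuck.

**Corollary 4.** Let Assumption 1 hold, and let (4) be solved globally. Instead of candidates, let numbers $B_i>0$ be known with the following property. Whenever some other subsystems hold mutually compatible references of finite cost, subsystem $i$ has a reference that is compatible with those of its neighbors and has $W_i\le B_i$.

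Run step 2 without candidates. Then Theorem 3(ii) and (iii) hold. Once all subsystems have finished, their references are compatible, and no subsystem can gain more than $\varepsilon B_i$ by switching to another compatible reference.

*Proof.* The bound $g(\mathcal F^{T+1})\ge-B_i/\sigma_i$ now follows from the hypothesis, and the rest of the argument is unchanged. Any reference compatible with the neighbors' final references was free when $i$ was accepted, so the accuracy estimate applies to it. ∎

### D. Lower Bounds

In a *$T$-round scheme with $q$-bit messages*, all problem data are public except that $f_i$ is known only to subsystem $i$. In each round, all subsystems simultaneously broadcast $q$ bits to everybody. A message may be any function of the sender's dynamics, all earlier messages and a shared random seed. After round $T$, each subsystem outputs a plan computed from the same information.

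Computation is unrestricted, and the scheme need not use tubes. Steps that use only public information, such as step 2.2, are free. Our algorithm is such a scheme with $q=\lceil N\log_2M\rceil$.

The instances below satisfy Assumptions 1 and 2. They have three states per subsystem, polynomial dynamics, finite input sets and $B_i=1$. Every pair is coupled by the collision avoidance constraint $|p_i-p_j|\ge1/2$ on a scalar position, so $\Delta=n-1$. Throughout, $C$ is an absolute constant, and $q\ge1$ and $\eta\in(0,1/2]$ are arbitrary.

**Theorem 5.** Let $K$ be a positive multiple of 8, let $L\ge1$ and put $n=KL$. There is a random instance with $N\le CK\ln(nq)$ and $M\le34n$ such that, for every $T$-round scheme with $q$-bit messages, the following holds with probability at least $9/10$.

(i) If the output is an $\varepsilon$-sweep of either kind with $\varepsilon<1/(2L)$, then $T\ge n/16-1$.

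(ii) If $L=1$, every exact sweep attains the centralized optimum $n\eta$. In contrast, the output either violates (1) or gives at most $T+1$ subsystems a cost below 1.

For $\varepsilon=1/(3L)$, these instances have $H/\varepsilon=O(n\ln n\,\ln(nq))$. For $q$ polynomial in $n$, Theorem 3 is therefore optimal up to a factor $O(\ln^2n)$. Since $K$ and $L$ can be chosen independently, the product $N/\varepsilon$ is necessary.

**Theorem 6.** For every $n\ge2$, there is a random instance with $N\le C\ln(nq)$ and $M=2n+1$ with the following properties.

(i) Every exact sweep with hand-over attains the centralized optimum $n\eta$. Every $\varepsilon$-sweep with hand-over and $\varepsilon<1/2$ gives all subsystems a cost below 1.

(ii) For every $T$-round scheme with $q$-bit messages, with probability at least $9/10$, the output either violates (1) or gives at most $T+1$ subsystems a cost below 1.

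On these instances, with fixed $\varepsilon<1/2$ and polynomial $q$, a reserving sweep takes $O(\ln^2n)$ rounds. A sweep with hand-over takes at least $n-1$.

We prepare the proofs in three steps.

**1) Itineraries.** Positions are integer *sites*, and site $i$ is the *home* of subsystem $i$. We specify each subsystem by a list of itineraries numbered $0,\dots,\Pi$. An itinerary is a sequence of $N\ge2$ sites that ends at home, together with a cost in $[\eta,1]$. Itinerary 0 stays at home, costs 1 and is the candidate.

Any such list can be realized in the setting of Section II. Take the state $(p,s,e)$, the initial state $(i,-1,0)$, the target $\xi_i=(i,0,0)$ with $u_{\xi_i}=0$, and $\mathcal U_i=\{0,\dots,\Pi\}$. The first input $u$ selects an itinerary, and later inputs have no effect. At step $\kappa=1,\dots,N-1$, the position $p$ is the prescribed site and $s=uN+\kappa$. The coordinate $e$ vanishes except at step 1. At step $N$, the state reaches $\xi_i$ and remains there. This prescribes $f_i$ at finitely many distinct points, and we interpolate by a polynomial.

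Let $l_i=\gamma((p-i)^2+s^2+u^2)+e^2$, $\mathcal X_i=\mathbb R^3$, $\mathcal X_i^f=\{\xi_i\}$ and $J_i^f=0$. For small $\gamma>0$, the value of $e$ at step 1 can be chosen so that each itinerary, with zero later inputs, has exactly its prescribed cost. Nonzero later inputs only increase the cost.

Finally, let $\mathcal Z_i$ consist of the points $(z,0,0)$ for all sites $z$, and let $\mathcal C_i=[-\frac14,\frac14]\times\mathbb R^2$. Each plan is consistent with exactly one reference. Two plans satisfy the coupled constraint if and only if their references are compatible, that is, they never occupy the same site at the same step.

**2) Exposure times.** Each subsystem will have a private table that determines its itineraries. All entries are independent and uniform on a finite set $\Omega$. Each nonzero itinerary uses one entry. We may assume $T\le n$, since the claims about the scheme are otherwise trivial. We also fix the seed, so that the scheme is deterministic.

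Let $\tau_r$ denote the messages of rounds $1,\dots,r$. A value is *likely* for an entry after round $r$ if its conditional probability given $\tau_r$ is at least $8/|\Omega|$. The *exposure time* of an entry is the first round $r\in\{1,\dots,T\}$ after which its actual value is likely. If there is no such round, the exposure time is $T+1$ if the output uses the entry, and $\infty$ otherwise. Put $\Lambda=200n^3q$.

**Lemma 7.** Let $1\le r\le T+1$.

(a) Given $\tau_{r-1}$, the tables are independent. Which entries of $i$ are exposed by round $r$, and when, is determined by $\tau_{r-1}$ and the table of $i$.

(b) Condition on $\tau_{r-1}$ and on the tables other than that of $i$. For any entry of $i$ and any $Y\subseteq\Omega$, the probability that the entry has exposure time at least $r$ and a value in $Y$ is at most $8|Y|/|\Omega|$.

(c) With probability at least $0.99$, at most $\Lambda$ entries have finite exposure time.

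*Proof.* The tables that produce a given transcript form a product set. Its $i$-th factor after round $r$ is determined by $\tau_{r-1}$ and the $r$-th message of $i$. The output of $i$ is determined by $\tau_T$ and its table. This gives (a).

An entry with exposure time at least $r$ has a value whose probability given $\tau_{r-1}$ is below $8/|\Omega|$. Together with (a), this gives (b).

For (c), let $\mu$ be the conditional law of an entry given $\tau_r$. Then

$$\mathrm{KL}(\mu\,\|\,\text{uniform})=\sum_{w\in\Omega}\Big(\mu(w)\ln\big(|\Omega|\mu(w)\big)-\mu(w)+\frac1{|\Omega|}\Big).$$

All terms are nonnegative, and the term of a likely value is at least $(\ln8-1)\mu(w)\ge\mu(w)$. Hence the probability that the actual value is likely is at most $I(\text{entry};\tau_r)$.

The entries are independent, so these mutual informations sum to at most $I(\text{all entries};\tau_r)\le nrq$. Summing over $r\le n$ and adding the at most $n$ entries in the output bounds the expected number of exposed entries by $2n^3q$. Markov's inequality gives (c). ∎

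**3) Independent choices collide.**

**Lemma 8.** Let $X,Y$ be independent random words in $\{1,\dots,S\}^{2m}$, each taking every value with probability at most $\Gamma S^{-2m}$. Then

$$\Pr(X_\kappa\ne Y_\kappa\text{ for all }\kappa)\le\exp\left(-\frac{m-2\ln\Gamma}{S+1}\right).$$

*Proof.* We may assume that the probability is positive and write it as $e^{-\chi}$. Let $\rho$ be the law of $(X,Y)$ conditioned on the event. Its relative entropy with respect to the original product law is $\chi$. With respect to the uniform law, it is at most $\chi+2\ln\Gamma$.

Let $\rho_\kappa$ be the conditional law of $(X_\kappa,Y_\kappa)$ under $\rho$, given the earlier pairs. Denote its marginals by $\alpha,\alpha'$, and put $D_\kappa=\mathrm{KL}(\rho_\kappa\|\text{uniform})$. The corresponding conditional law under the original distribution is a product measure. Among product measures, $\alpha\otimes\alpha'$ minimizes the relative entropy of $\rho_\kappa$. Since $\rho_\kappa$ vanishes on the diagonal, the $\kappa$-th term in the chain rule for $\chi$ is at least

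$$-\ln(1-\langle\alpha,\alpha'\rangle)\ge\langle\alpha,\alpha'\rangle\ge\frac1S\Big(\sum_z\min(\alpha_z,\alpha'_z)\Big)^2=\frac{(1-t)^2}S,$$

where $t$ is the total variation distance between $\alpha$ and $\alpha'$.

Pinsker's inequality gives $t^2\le\mathrm{KL}(\alpha\|\text{uniform})+\mathrm{KL}(\alpha'\|\text{uniform})\le D_\kappa$. Also, $(1-t)^2\ge\frac12-t^2$. Taking expectations and summing over $\kappa$ yields

$$S\chi\ge m-\sum_\kappa\mathbb E_\rho D_\kappa\ge m-\chi-2\ln\Gamma.\qquad∎$$

**Proof of Theorem 5.**

*Construction.* For a sufficiently large absolute constant $C_0$, put

$$b=\lceil C_0\ln(nq)\rceil,\quad m=Kb,\quad S=16K,\quad P=\lceil e^{m/5}\rceil,\quad N=2m+2.$$

Besides the homes, there are groups $0,\dots,L$ of $S$ sites each, and $K$ *slot* sites for each level $\ell=1,\dots,L$. Thus $M\le34n$. Even groups are used in steps $1,\dots,m$, and odd groups in steps $m+1,\dots,2m$.

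The table of a subsystem contains $P$ words from $\Omega=\{1,\dots,S\}^{2m}$ for every level. A word $w$ of level $\ell$ and a slot of that level define an itinerary. At step $\kappa\le2m$, it visits site $w_\kappa$ of whichever of the groups $\ell-1$ and $\ell$ is in use. It then visits the slot and returns home. Its cost is

$$V_\ell=\eta+\frac{\ell-1}{2L}.$$

*Three likely properties.* We show that each of the following fails with probability at most $0.01$, outside the exceptional event of Lemma 7(c).

**(P1)** For every subsystem, every level $\ell$ and every choice of at most $2K$ forbidden sites per step in group $\ell-1$ and at most $K$ per step in group $\ell$, some level-$\ell$ word of the subsystem avoids them all.

A random word succeeds with probability at least $(105/128)^m$, and $P(105/128)^m\ge e^{m/1000}$. The failure probability is therefore at most $nL\,2^{2Sm}\exp(-e^{m/1000})$. This is small because $K\le m$, $nL\le e^m$ and $m\ge C_0$.

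**(P2)** Two words of the same level that belong to different subsystems and have the same finite exposure time collide.

Fix a round $r$, a level, two subsystems and indices $s,s'\le\Lambda$. Condition on $\tau_{r-1}$. Let $X$ be the $s$-th word of this level with exposure time $r$ in the first table, and $Y$ the $s'$-th such word in the second. By Lemma 7, they are independent, and each takes any given value with probability at most $8P/|\Omega|$. If such a word does not exist, define it by independent randomness, keeping the same bound. This is possible because $8P\ge1$.

Since $\ln(8P)\le m/4$, Lemma 8 bounds the probability of no collision by $e^{-m/(34K)}=e^{-b/34}$. The total failure probability is at most $(n+1)Ln^2\Lambda^2e^{-b/34}$.

**(P3)** Let $w$ be a word with finite exposure time $r$. Consider at most $3K$ words of other subsystems, exposed by round $r$, that occupy at each of the $2m$ steps at least $7K/4$ sites of the group visited by $w$. Then $w$ collides with one of them.

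Fix $r$ and the owner and level of $w$. Condition on $\tau_{r-1}$ and the other tables. By Lemma 7(a), this determines the other subsystems' words exposed by round $r$. If there are at most $\Lambda$ of them, they form at most $(\Lambda+1)^{3K}$ collections. Each relevant collection is avoided by a fraction at most $(57/64)^{2m}\le e^{-0.23m}$ of $\Omega$. By Lemma 7(b), the total failure probability is at most

$$(n+1)nL\,(\Lambda+1)^{3K}\,8P\,e^{-0.23m}\le16(n+1)nL\,\big((\Lambda+1)^3e^{-0.03b}\big)^K.$$

All three bounds are below $0.01$ for large $C_0$. We assume (P1)–(P3) from now on.

*Structure of a sweep.* Let $\varepsilon<1/(2L)$. Candidates collide with nobody, so the two kinds of sweep coincide. We claim that a sweep fills the slots level by level.

Suppose that, at some turn, the levels below $\ell$ are full, level $\ell$ is not, and the higher levels are empty. The lower levels have no free slot. By (P1), an itinerary of level $\ell$ is available. Every other alternative costs at least $V_\ell+1/(2L)$, so (2) forces level $\ell$. Hence every $\varepsilon$-sweep uses exactly $K$ words of each level.

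*The case $L=1$.* An exact sweep gives every subsystem its least possible cost $\eta$. By (P2), the words of a collision-free output have distinct exposure times in $\{1,\dots,T+1\}$. This proves (ii).

*Counting rounds.* Let the output be an $\varepsilon$-sweep, and let $t_\ell$ be the largest exposure time among its words of level $\ell$. By (P2), the exposure times within a level are distinct, so $t_\ell\ge K$.

Let $1<\ell<L$, and let $w$ be the level-$\ell$ word with time $t_\ell$. At every step $\kappa\le2m$, the other output words of levels $\ell-1,\ell,\ell+1$ occupy $2K-1$ distinct sites of the group visited by $w$, and $w$ avoids them. By (P3), at least $K/4$ of these words are exposed after $t_\ell$. They belong to levels $\ell\pm1$, so one of these levels contains at least $K/8$ of them, with distinct times. Therefore

$$\max(t_{\ell-1},t_{\ell+1})\ge t_\ell+K/8.$$

Start at level $\lceil L/2\rceil$ and repeatedly move to such an adjacent level. The times increase, so the walk ends at level 1 or $L$, after at least $L/2-1$ moves. Thus

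$$T+1\ge K+\frac K8\left(\frac L2-1\right)\ge\frac n{16}.\qquad∎$$

**Proof of Theorem 6.**

*Construction.* Let $\Omega=\{1,\dots,\lceil(nq)^{C_0}\rceil\}$. The *labels* are the root $(0,1)$ and the pairs $(j,s)\in\mathcal V\times\Omega$. Let $F$ be their number, and put $m=\lceil23\ln F\rceil$ and $N=m+1$.

Assign a set $I_v\subseteq\{1,\dots,m\}$ to each label $v$ such that no set is contained in the union of two others. Uniformly random sets have this property with positive probability, since $F^3(7/8)^m<1$. In particular, all $I_v$ are nonempty.

The sites are the homes, an extra site 0, and one private parking site per subsystem. For each label $v=(j,s)$ with $j\ne i$, the table of $i$ has an entry $\theta_i(v)\in\Omega$. We call $v$ the *tail* of this entry and $v^+=(i,\theta_i(v))$ its *head*. Its itinerary costs $\eta$. It is at site $j$ during $I_v$, at the parking site during $I_{v^+}\setminus I_v$, and at home otherwise.

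*Collision-free choices.* A choice of itineraries is collision-free if and only if the tails of the chosen entries are distinct and each is the root or the head of another chosen entry.

To see necessity, note first that equal tails cause a collision. Next, a tail $v=(j,s)$ with $j\ge1$ requires $j$ to be away from home during $I_v$. Thus $j$ has chosen an entry whose tail $v'$ and head $v''$ satisfy $I_v\subseteq I_{v'}\cup I_{v''}$. The first component of $v'$ is not $j$, so $v\ne v'$, and hence $v=v''$. Conversely, under the stated condition, site 0 and each home have at most one visitor, and a home is visited only while its owner is away.

The chosen entries therefore form a path from the root, possibly together with cycles. In a sweep with hand-over, each subsystem can extend the path formed by its predecessors. This is its only way to a cost below 1, and for $\varepsilon<1/2$ it is forced by (2). This proves (i).

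*Parallel schemes.* Call an entry of $i$ with finite exposure time $r$ *bad* if both of the following hold:

- its tail is the root or the head of another subsystem's entry exposed by round $r$;
- its head is the tail of another subsystem's entry exposed by round $r$.

Fix $i$ and $r$, and condition on $\tau_{r-1}$ and the other tables. If at most $\Lambda$ entries of the others are exposed by round $r$, the first condition leaves at most $\Lambda+1$ entries of $i$. The second leaves at most $\Lambda$ values for each. By Lemma 7, the probability that a bad entry exists is at most

$$0.01+n(n+1)(\Lambda+1)\,\frac{8\Lambda}{|\Omega|},$$

which is below $0.1$ for large $C_0$.

Suppose that there is no bad entry and the output is collision-free. It contains no cycle, since an entry of largest exposure time on a cycle would be bad. Along the path, exposure times increase strictly, since otherwise the first entry whose successor is not exposed later would be bad. The path therefore has at most $T+1$ entries, which proves (ii). ∎

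*Remark 2.* In the model of this subsection, an exact sweep with hand-over can always be computed in $2NM+1$ rounds. Each unfinished subsystem solves the unperturbed problem against the current references. The proposals are scanned, and one is accepted if the acceptances before it have left its set of available pairs $(\kappa,z)$ unchanged. Blocking by candidates only decreases and blocking by new references only increases, so each pair changes its status at most twice. Hence a subsystem is rejected at most $2NM$ times.

Theorem 6 has $NM=O(n\ln(nq))$, so this bound is tight there up to a logarithm. Hand-over thus replaces the description length $N\log M$ of a reference by the space-time volume $NM$.

## IV. EXAMPLES

*Contention.* Let $N=2$, and let $n$ subsystems compete for $n$ sites, which they rank in the same strict order and prefer to staying at home. Without the perturbation, all unfinished subsystems propose the same site, and step 2 takes $n$ rounds. A rule that rejects both parties to a conflict accepts none of these proposals. With the perturbation, $M=2n$, and Theorem 3 gives $O(\varepsilon^{-1}\log n)$ rounds with high probability.

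*Swarms.* Consider robots with bounded speed in $\mathbb R^d$, spread at constant density and subject to collision avoidance. A robot can meet $\Theta(N^d)$ others within the horizon, and a sequential scheme on this coupling graph needs that many consecutive optimizations. Within a time-step, only the reachable part of the grid matters, so $M=O((N/\beta)^d)$. For fixed $d$, a reserving $\varepsilon$-sweep takes $O(\varepsilon^{-1}N\log(N/\beta))$ expected rounds per robot. The guarantee improves on $\Delta+1$ only once $\Delta$ exceeds a multiple of $H/\varepsilon$, so it concerns highly connected networks.

## V. CONCLUSION

Sequential DMPC resolves competing claims on free space, and it passes vacated space from one subsystem to the next. We showed that the first task can be done in parallel, to accuracy $\varepsilon$, in $O(\varepsilon^{-1}N\log M)$ expected rounds per subsystem for any number of neighbors. This is worst-case optimal up to logarithms for messages of polynomial length. The second task can require a number of rounds linear in the number of neighbors, even with a logarithmic horizon.

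The upper bound assumes global solutions of the non-convex local problems and does not reproduce a prescribed order. The lower bounds use subsystems with large input sets that jump between sites. Whether hand-over can be parallelized for robots with bounded speed remains open.
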